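# A Short Proximity Proof for Constant Capacity Lotsizing with Backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Vyve proved that single item lotsizing with a constant batch size, backlogging and a time-dependent bound $m_t$ on the number of batches can be solved in $O(n^3)$ arithmetic operations, where $n$ is the number of periods. In this model all costs are linear in the quantities and in the number of installed batches. We give a short, self-contained proof of his theorem. An exchange argument shows that some optimal plan keeps its cumulative production within two batches of an optimal plan of the linear relaxation. This leaves $O(n)$ candidate levels per period, and the ordinary dynamic program over these levels takes $O(n^3)$ operations. Keeping running minima in the same dynamic program lowers the bound to $O(n^2)$.

**Keywords:** lotsizing, constant capacity, backlogging, proximity, dynamic programming.

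## 1 Introduction

A single item is to be produced over $n$ periods to meet known demands, either on time, early through stock, or late through backlog. Capacity comes in batches of one fixed size, and at most $m_t$ batches are available in period $t$. An installed batch is paid for in full even when it is only partly used. Production, holding and backlogging costs are linear, and all cost coefficients may vary over time.

For one batch per period, Florian and Klein [4] gave an $O(n^4)$ algorithm. Van Hoesel and Wagelmans [11] obtained $O(n^3)$ without backlogging, and Pochet and Wolsey [10] obtained the same bound for an unlimited number of batches. Van Vyve [12] proved the $O(n^3)$ bound with backlogging and arbitrary $m_t$. His is the only proof of the general statement that we know. It enumerates regeneration intervals and the position of the fractional batch in each. It then needs a greedy algorithm for the discrete subproblems, a compressed record of the greedy solutions, two sensitivity results, and an amortized search through that record.

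The closest simple approach is dynamic programming over a grid of cumulative production levels, as in Kırca [6]. Mehiri, Absi and Suzanne [7] recently recovered the cubic bound in this way for one batch per period without backlogging, using $O(n^2)$ levels. For general $m_t$, the size of such a grid depends on the magnitude of the data. Likewise, the algorithms of Ou [8] and Papadopoulos [9] for piecewise linear and piecewise concave costs need a fixed number of production breakpoints, whereas here there are $\max_t m_t$ of them.

We add one fact to the grid approach: only levels within two batches of the linear relaxation are needed (Proposition 4). With it, none of the steps of [12] listed above is required. The proof moves two solutions towards each other, in the manner of the proximity theorems of Cook, Gerards, Schrijver and Tardos [3] and Hochbaum and Shanthikumar [5]. Their general bounds grow with the number of variables. The constant bound here comes from Lemma 3, and we have not found it in the literature.

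Section 2 states the model and proves two standard facts. Section 3.1 locates an optimal plan in a small grid, and Section 3.2 deduces Van Vyve's theorem. Section 3.3, which is not needed for that theorem, gives the quadratic bound. Section 4 comments on the scope of the method. No proof relies on a cited result.

## 2 Preliminaries

Quantities are measured in batches. Period $t$ has demand $d_t$, unit production cost $p_t$, cost $f_t$ per installed batch, unit holding cost $h_t$ and unit backlogging cost $g_t$. These data are rational, and each $m_t$ is a nonnegative integer. With production $x_t$, installed batches $y_t$, stock $s_t$ and backlog $r_t$, the problem of [12] is

$$
(LSB)\qquad
\begin{aligned}
\min\ & \sum_{t=1}^n (f_ty_t+p_tx_t)+\sum_{t=0}^n (h_ts_t+g_tr_t),\\
& (s_t-r_t)-(s_{t-1}-r_{t-1})=x_t-d_t && 1\le t\le n,\\
& 0\le x_t\le y_t,\quad y_t\in\{0,1,\dots,m_t\} && 1\le t\le n,\\
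& s_t,\ r_t\ge 0 && 0\le t\le n.
\end{aligned}
$$

We also allow $h_t=+\infty$ or $g_t=+\infty$, with $\infty\cdot 0=0$, to fix $s_t$ or $r_t$ at zero. This covers zero initial and final stock and backlog, as well as the problem without backlogging. Running times count arithmetic operations, comparisons and roundings to an integer, all of which are also used in [12].

We make the usual assumptions $f_t\ge0$ and $h_t+g_t\ge0$, which lose no generality. If $f_t<0$, it is optimal to install all $m_t$ batches, so $f_t$ can be replaced by zero after adding a constant to the objective. If $h_t+g_t<0$, the problem is unbounded whenever it is feasible.

Let $D_t=d_1+\dots+d_t$, with $D_0=0$, and let $X_t=D_t+s_t-r_t$. The balance equations become $x_t=X_t-X_{t-1}$, so $X_t$ is cumulative production plus the initial net stock. A *plan* is a vector $X=(X_0,\dots,X_n)$ whose differences satisfy $0\le x_t\le m_t$. The differences of plans $X'$ and $X^*$ are written $x'_t$ and $x^*_t$.

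Given a plan, the cheapest choice of the other variables is $y_t=\lceil x_t\rceil$, $s_t=(X_t-D_t)^+$ and $r_t=(D_t-X_t)^+$, where $(u)^+=\max(u,0)$. Put $c_t=p_t+f_t$ for $1\le t\le n$ and $c_0=c_{n+1}=0$, and define

$$
G_t(u)=h_t(u-D_t)^++g_t(D_t-u)^++(c_t-c_{t+1})u,
\qquad w(u)=\lceil u\rceil-u .
$$

Then $LSB$ asks for a plan minimizing

$$
C(X)=L(X)+W(X),\qquad L(X)=\sum_{t=0}^nG_t(X_t),\qquad W(X)=\sum_{t=1}^n f_t\,w(x_t). \tag{1}
$$

Each $G_t$ is convex, and $D_t$ is its only possible breakpoint. The term $W$ is the cost of capacity that is installed but unused. A plan is *feasible* if $L(X)<\infty$.

The *relaxation* is the problem of minimizing $L$ over all plans. Since $0\le W\le\sum_t f_t$, it is infeasible (or unbounded) exactly when $LSB$ is.

The next two facts are standard.

**Proposition 1** *Let $G$ be convex and finite at $\alpha$ and $\beta$. If $u$ lies between $0$ and $\beta-\alpha$, and $0<\varepsilon\le1$, then*

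$$
G(\beta)-G(\beta-u)\ \ge\ \frac{G(\alpha+\varepsilon u)-G(\alpha)}{\varepsilon}.
$$

**Proof.** Write $u=\lambda(\beta-\alpha)$ with $0\le\lambda\le1$. By convexity, the left side is at least $\lambda(G(\beta)-G(\alpha))$, and the right side is at most this number. ∎

The relaxation is a lotsizing problem without set-up costs, for which Ahuja and Hochbaum [1] give an $O(n\log n)$ algorithm. The elementary bound below is enough here.

**Proposition 2** *In $O(n^2)$ time one can find an optimal plan of the relaxation, or determine that the relaxation is infeasible or unbounded.*

**Proof.** The least value $V_t(u)$ of $\sum_{i\le t}G_i(X_i)$ over plans with $X_t=u$ satisfies

$$
V_0=G_0,\qquad V_t(u)=G_t(u)+\min_{u-m_t\le v\le u}V_{t-1}(v).
$$

If some $V_t$ is identically $+\infty$, the relaxation is infeasible. Otherwise we show by induction that $V_t$ is convex and piecewise linear on a closed interval, with $O(t+1)$ pieces, and is $+\infty$ elsewhere.

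Choose $\mu_{t-1}\in[-\infty,+\infty]$ such that $V_{t-1}$ is nonincreasing up to $\mu_{t-1}$ and nondecreasing from there on. The inner minimum is attained at the point of $[u-m_t,u]$ nearest to $\mu_{t-1}$. Its graph is therefore obtained from that of $V_{t-1}$ by shifting the part to the right of $\mu_{t-1}$ by $m_t$ and filling any gap with a horizontal piece. Adding $G_t$ preserves convexity and creates at most one more breakpoint. This proves the claim, and each step takes $O(n)$ time on the ordered list of pieces.

If $V_n$ is unbounded below, so is the relaxation. Otherwise let $X^*_n$ minimize $V_n$, and for $t=n,\dots,1$ let $X^*_{t-1}$ be the point of $[X^*_t-m_t,X^*_t]$ nearest to $\mu_{t-1}$. ∎

## 3 The Problem with Backlogging

### 3.1 Building Blocks

Throughout this subsection, $X^*$ is any optimal plan of the relaxation. We first show that one unit of production, possibly spread over several periods, can be removed or added without increasing the cost of unused capacity.

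**Lemma 3** *Let $X$ be a plan and $I$ a set of periods. Each of the following changes can be made without increasing $W$ and without violating $0\le x_i\le m_i$.*

*(a) If $\sum_{i\in I}x_i\ge1$, lower the quantities $x_i$, $i\in I$, by a total of exactly $1$.*

*(b) If $\sum_{i\in I}(m_i-x_i)\ge1$, raise the quantities $x_i$, $i\in I$, by a total of exactly $1$.*

**Proof.** (a) Among the periods of $I$ with positive production, let $k$ have the largest $f_k$, and put $\omega=w(x_k)$. Lower $x_k$ by $1-\omega$, to the integer $\lceil x_k\rceil-1\ge0$. This decreases $W$ by $f_k\omega$. At least $\omega$ units of production remain in $I$, all in periods with $f_i\le f_k$. Remove $\omega$ of them in any way. Since $w(u-\delta)\le w(u)+\delta$ for $\delta\ge0$, this increases $W$ by at most $f_k\omega$.

(b) If $x_i\le m_i-1$ for some $i\in I$, raise this $x_i$ by $1$, which leaves $W$ unchanged. Otherwise $\lceil x_i\rceil=m_i$ for all $i\in I$. Any increase within the bounds then only fills unused capacity, and so does not increase $W$. ∎

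**Proposition 4** *For every feasible plan $X$ there is a plan $X'$ with $C(X')\le C(X)$ and $|X'_t-X^*_t|<2$ for $0\le t\le n$.*

**Proof.** Let $\Delta=X-X^*$, and suppose that $\Delta_t\ge2$ for some $t$. Let $[a,b]$ be the maximal interval of $\{0,\dots,n\}$ that contains $t$ and on which $\Delta_i\ge1$. We modify production on each side of $t$.

- If $a>0$, let $I=\{i\in[a,t]:x_i>x_i^*\}$. Then
$$\sum_{i\in I}x_i\ \ge\ \sum_{i=a}^t(x_i-x^*_i)=\Delta_t-\Delta_{a-1}>1,$$
and we lower production in $I$ by one unit using Lemma 3(a).

- If $b<n$, let $J=\{i\in[t+1,b+1]:x_i<x^*_i\}$. Then
$$\sum_{i\in J}(m_i-x_i)\ \ge\ \sum_{i=t+1}^{b+1}(x^*_i-x_i)=\Delta_t-\Delta_{b+1}>1,$$
and we raise production in $J$ by one unit using Lemma 3(b).

Let $X'$ be the plan with the modified production quantities and with $X'_t=X_t-1$. By construction, $W(X')\le W(X)$.

Put $U=X-X'$, so that $U_t=1$. For $i<t$, $U_i$ is $1$ minus the amount removed in periods $i+1,\dots,t$. For $i>t$, it is $1$ minus the amount added in periods $t+1,\dots,i$. Hence $0\le U_i\le1$ on $[a,b]$ and $U_i=0$ elsewhere. In particular,

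$$
U_i\text{ lies between }0\text{ and }\Delta_i\text{ for every }i. \tag{2}
$$

The vector $X^*+\varepsilon U$ has differences $x^*_i+\varepsilon(x_i-x'_i)$. Such a difference exceeds $x_i^*$ only where production was lowered, and there $x^*_i<x_i\le m_i$. It is below $x_i^*$ only where production was raised, and there $x^*_i>x_i\ge0$. So $X^*+\varepsilon U$ is a plan for small $\varepsilon\in(0,1]$. By (2), Proposition 1 applies to each $G_i$ with $\alpha=X_i^*$, $\beta=X_i$ and $u=U_i$. Summing over $i$ and using the optimality of $X^*$ gives

$$
L(X)-L(X')\ \ge\ \frac{L(X^*+\varepsilon U)-L(X^*)}{\varepsilon}\ \ge\ 0 .
$$

Thus $C(X')\le C(X)$.

If instead $\Delta_t\le-2$, take the maximal interval $[a,b]$ around $t$ on which $\Delta_i\le-1$, and set $X'_t=X_t+1$. Raise production by one unit in $\{i\in[a,t]:x_i<x_i^*\}$ if $a>0$, and lower it by one unit in $\{i\in[t+1,b+1]:x_i>x_i^*\}$ if $b<n$. Lemma 3 applies because $\Delta_{a-1}-\Delta_t>1$ and $\Delta_{b+1}-\Delta_t>1$, respectively. Now $-1\le U_i\le0$ on $[a,b]$ and $U_i=0$ elsewhere. So (2) holds again, and the rest of the argument is unchanged.

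In both cases, (2) and $|U_t|=1$ show that replacing $X$ by $X'$ decreases $\sum_i|\Delta_i|$ by at least $1$. After finitely many replacements, $|\Delta_t|<2$ for all $t$. ∎

It remains to restrict the fractional parts of the $X_t$. Let $\Theta$ be the set of fractional parts of $D_0,\dots,D_n,X^*_0,\dots,X^*_n$, and define

$$
\Gamma=\Theta+\mathbb Z,\qquad S_t=\Gamma\cap[X^*_t-2,\ X^*_t+2]. \tag{3}
$$

Then $|S_t|\le5|\Theta|\le10(n+1)$. The next lemma plays the role of the classical extreme point property [4, 6, 7]. We prove it by the familiar device of rounding with one common random threshold (see, e.g., [2]). The algorithm itself is deterministic.

**Lemma 5** *For every feasible plan $X$ there is a plan $X'$ with $C(X')\le C(X)$ and $X'_t\in S_t$ for $0\le t\le n$.*

**Proof.** By Proposition 4 we may assume that $|X_t-X^*_t|<2$ for all $t$. Draw $\lambda$ uniformly from $(0,1)$. For consecutive points $\alpha<\beta$ of $\Gamma$ and $u\in[\alpha,\beta)$, let $R(u)=\beta$ if $u-\alpha>\lambda(\beta-\alpha)$, and $R(u)=\alpha$ otherwise. The map $R$ is nondecreasing and fixes every point of $\Gamma$. It also satisfies $R(u+1)=R(u)+1$ and $\mathbb E\,R(u)=u$.

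Put $X'_t=R(X_t)$. Since $X^*_t\pm2\in\Gamma$, we have $X'_t\in S_t$. Applying $R$ to $X_{t-1}\le X_t\le X_{t-1}+\lceil x_t\rceil$ gives $0\le x'_t\le\lceil x_t\rceil\le m_t$. Hence $X'$ is a plan, and

$$
\mathbb E\,w(x'_t)\le\lceil x_t\rceil-\mathbb E\,x'_t=w(x_t).
$$

If $X_t\in\Gamma$, then $X'_t=X_t$. Otherwise $G_t$ is finite and affine on the closed interval between the two neighbours of $X_t$ in $\Gamma$, because $G_t(X_t)<\infty$ and $D_t\in\Gamma$. Either way, $\mathbb E\,G_t(X'_t)=G_t(X_t)$. Therefore $\mathbb E\,C(X')\le C(X)$, and some value of $\lambda$ gives the required plan. ∎

### 3.2 Constant Capacity Lotsizing with Backlogging

Lemma 5 reduces $LSB$ to a shortest path problem through the layers $S_0,\dots,S_n$. In the following algorithm, a minimum over the empty set is $+\infty$.

SOLVE-BAND$(n,d,m,p,f,h,g)$

1. Compute an optimal plan $X^*$ of the relaxation. If there is none, report infeasibility or unboundedness and stop.
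2. Build the sets $S_0,\dots,S_n$ of (3).
3. **for** $u\in S_0$ **do** $F_0(u)\leftarrow G_0(u)$
4. **for** $t\leftarrow1$ **to** $n$ and $u\in S_t$ **do**
$$F_t(u)\leftarrow G_t(u)+\min\{F_{t-1}(v)+f_t\,w(u-v):\ v\in S_{t-1},\ 0\le u-v\le m_t\}$$
5. **return** $\min_{u\in S_n}F_n(u)$ and the plan obtained by tracing back the minimizers.

**Example 1** *Take the data of [12, Example 5]: $d=(39.6,11.9,17.5,13.8)$, $m=(13,42,25,16)$, $f=(4,2,4,2)$, $p=0$, $(h_1,h_2,h_3)=(1,2,3)$ and $(g_1,g_2,g_3)=(2,1,3)$, with no initial or final stock or backlog. The plan $X^*=(0,13,51.5,69,82.8)$ minimizes every $G_t$ separately, so it solves the relaxation, with value $279.8$. Here $\Theta=\{0,0.5,0.6,0.8\}$ and each layer has $17$ points. A shortest path is $X=(0,13,52,69,82.8)$, with $L(X)=279.8$ and $W(X)=0.4$. The total of $280.2$ agrees with [12].*

**Proposition 6 (Van Vyve's theorem)** *Algorithm* SOLVE-BAND *solves $LSB$ in $O(n^3)$ time, whatever the values of the $m_t$.*

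**Proof.** Line 1 identifies the infeasible and the unbounded instances. For any other instance, (1) and induction on $t$ show that $F_t(u)$ is the minimum of

$$
\sum_{i=0}^tG_i(X_i)+\sum_{i=1}^tf_i\,w(x_i)
$$

over all $(X_0,\dots,X_t)\in S_0\times\dots\times S_t$ with $X_t=u$ and $0\le x_i\le m_i$. Line 5 therefore returns a cheapest plan in $S_0\times\dots\times S_n$. By Lemma 5, this plan is optimal for $LSB$.

Lines 1 and 2 take $O(n^2)$ time, by Proposition 2 and because $|S_t|=O(n)$. Line 4 computes $O(n^2)$ values, each a minimum of $O(n)$ terms. The other lines take $O(n)$ time. ∎

### 3.3 A Faster Implementation

Only Line 4 takes more than quadratic time. As in [7], the form of the production cost allows each layer to be processed in time linear in its size.

**Proposition 7** *Algorithm* SOLVE-BAND *can be implemented in $O(n^2)$ time.*

**Proof.** Sort $\Theta$ once, and store each point of a layer by its integer part and the rank of its fractional part. Fix $t$. Let $E(v)=F_{t-1}(v)+f_tv$ for $v\in S_{t-1}$, and $E(v)=+\infty$ for the other points of $\Gamma$. Line 4 reads

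$$
F_t(u)=G_t(u)-f_tu+\min\{E(v)+f_t\lceil u-v\rceil:\ v\in\Gamma,\ 0\le u-v\le m_t\}.
$$

Write $v=l+\theta$ with $l\in\mathbb Z$ and $\theta\in\Theta$. At most five values of $l$ occur in $S_{t-1}$. For each of them, compute all prefix and suffix minima of the sequence $(E(l+\theta))_{\theta\in\Theta}$, together with their minimizers. This takes $O(n)$ time.

Now let $u\in S_t$ have fractional part $\theta_u$, and fix $l$. On each of the three ranges $\theta<\theta_u$, $\theta=\theta_u$ and $\theta>\theta_u$, both $\lfloor u-v\rfloor$ and $\lceil u-v\rceil$ are constant. Since $m_t$ is an integer, the condition $0\le u-v\le m_t$ holds on the whole range or nowhere on it. The minimum of $E$ over the range is a prefix minimum, a single entry or a suffix minimum. So $F_t(u)$ is obtained from at most fifteen stored values, and each period takes $O(n)$ time. ∎

## 4 Perspectives

Section 5 of [12] asks whether the problem with backlogging and Wagner-Whitin costs can be solved in $O(n^2\log n)$ time. Proposition 7 gives a positive answer, and does not need the Wagner-Whitin assumption. We have not revisited the separate results of [12] on discrete lotsizing. Nor do we cover the general concave production costs allowed in [4, 11], since the decomposition (1) uses linearity.

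The constant in Proposition 4 cannot be lowered.

**Example 2** *Let $0<\varepsilon<1$ and $K>2/\varepsilon$. Take three periods with no backlogging, no initial or final stock, $h_1=h_2=0$, and*

$$d=(\varepsilon,0,2-2\varepsilon),\qquad m=(1,1,2),\qquad f=(K,0,K),\qquad p=(1,K+1,0).$$

*Up to an additive constant, a feasible plan has $L(X)=X_2$ and $C(X)=X_2+K(w(x_1)+w(x_3))$. Thus $X_2^*=\varepsilon$. The production vector $(1,1-\varepsilon,0)$ costs $2-\varepsilon$. A feasible plan with $x_3>0$ also has $x_1>0$, so $w(x_1)+w(x_3)\ge2-x_1-x_3\ge\varepsilon$ and its cost exceeds $2$. Every optimal plan therefore has $x_3=0$ and $X_2-X^*_2=2-2\varepsilon$.*

The layers can contain order $n^2$ points in total. A subquadratic algorithm along these lines would have to update the functions $F_t$ without listing their values, and we leave open whether this is possible.
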